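\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\oU}{\overline{U}}
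\newcommand{\oW}{\overline{W}}
\newcommand{\Var}{\mathrm{Var}^\star}
\newcommand{\mix}{\pi_{\mathrm{mix}}}
\newcommand{\Plan}{\mathtt{Plan}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Sub}{SubOpt}

\title{Minimax-Optimal Concave Utility Reinforcement Learning\\ in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave utility reinforcement learning (CURL) asks for a policy that maximizes a concave function of its occupancy measure. For a $G$-Lipschitz, $L$-smooth, coordinate-separable utility in a linear MDP of dimension $d$ and horizon $H$, the best known sample complexity bound, due to Lin, Magd, and Vaswani, is of order at least $H^4(d^3G^2+d^8L^2)/\epsilon^2$. It holds only up to a projection error that depends on a policy class. We give a computationally efficient algorithm that returns an $\epsilon$-optimal policy after
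\[
\tO\bigl(d^2H^3G^2/\epsilon^2+d^2H^3(dG+L)/\epsilon\bigr)
\]
trajectories. It uses no policy class, incurs no projection error, and allows step-dependent transitions and nonseparable utilities. The leading term does not involve $L$ and adapts to the variance of the problem. In particular, it vanishes when the task is to match an attainable state distribution. We also prove a lower bound of $\Omega(d^2H^3G^2/\epsilon^2+HL/\epsilon)$ for step-dependent transitions. Thus the leading term is minimax optimal up to logarithmic factors, and a term linear in $L/\epsilon$ is unavoidable. The algorithm takes Frank--Wolfe steps with one trajectory each. The analysis shows that the cost of reusing exploration data across these steps is controlled by a Bregman divergence, which the steps themselves pay for.
\end{abstract}

\section{Introduction}

Spreading visits evenly over an environment, reproducing an observed behavior, and balancing several rewards are all concave objectives of the occupancy measure \citep{hazan,zahavy}. Maximizing such an objective is called concave utility reinforcement learning (CURL). When the state space is large and the transitions are unknown, the problem has a difficulty that standard RL does not. The reward that should guide the learner is the gradient of the utility, and this gradient is itself an unknown function on the state space.

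The strongest guarantee we know for linear MDPs is that of \citet[Theorem 6.1]{lin}. Their algorithm estimates the occupancy measure of each iterate and applies projected natural policy gradient within a policy class of covering dimension $d_\Pi$. For coordinate-separable utilities, it finds an $\mathcal O(\epsilon+\varepsilon_{\mathrm{proj}})$-optimal policy from
\begin{equation}\label{eq:old}
\tO\Bigl(H^4\bigl[G^2d(d^2+d_\Pi)+L^2d^6(d^2+d_\Pi)\bigr]/\epsilon^2\Bigr)
\end{equation}
trajectories. The projection error $\varepsilon_{\mathrm{proj}}$ need not vanish with more data. The term in $L^2$ can also be very large, since $L=1/\tau$ for entropy smoothed at level $\tau$. For standard RL with rewards bounded by $G$, on the other hand, the optimal leading term is $d^2H^3G^2/\epsilon^2$ \citep{he,agarwal}. This gap raises a question:
\begin{center}
\textit{Does a smooth concave utility cost more samples than a linear one?}
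\end{center}
We show that, to leading order, it does not.

\paragraph{Contribution 1.} Section~\ref{sec:framework} reduces CURL to planning through a Frank--Wolfe method that uses one trajectory per step. The method needs only $\tO(H(G+L)/\epsilon)$ steps, with high probability. It tolerates a planner whose error grows with a Bregman divergence between the iterate and the optimum.

\paragraph{Contribution 2.} Section~\ref{sec:main} constructs such a planner for linear MDPs by variance-weighted exploration. Theorem~\ref{thm:main} gives the resulting sample complexity. It removes $\varepsilon_{\mathrm{proj}}$ and $d_\Pi$ from \eqref{eq:old}, lowers the leading term to $d^2H^3G^2/\epsilon^2$, and replaces $d^8H^4L^2/\epsilon^2$ by $d^2H^3L/\epsilon$, under weaker hypotheses. The main technical step is a regression bound that holds for all gradients of the utility at once and has no dependence on the number of states.

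\paragraph{Contribution 3.} Section~\ref{sec:lower} shows that the leading term is optimal for step-dependent transitions. It also shows that $\Omega(HL/\epsilon)$ trajectories are needed even when $d=1$ and the utility is separable.

\section{Preliminaries}

This section fixes the model and the assumption on the utility. Appendix~\ref{app:related} compares our result with earlier work and credits the techniques we borrow.

\subsection{Finite-Horizon MDPs}

The state space $\cS$ and action set $\cA$ are finite, and $\cX=\cS\times\cA$. An episode starts at $s_1\sim\rho$. At step $h\in[H]$, the pair $x_h=(s_h,a_h)$ leads to $s_{h+1}\sim P_h(\cdot\mid x_h)$. Neither $\rho$ nor $P_h$ is known. A policy $\pi$ has occupancy measure $\mu_h^\pi(x)=\Pr^\pi[x_h=x]$, an element of $\cP=\Delta(\cX)^H$. The occupancy measures of Markov policies form a compact convex set. On $\R^{[H]\times\cX}$ we use the dual norms
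\[
\|u\|=\max_h\|u_h\|_1,\qquad \|R\|_*=\sum_h\|R_h\|_\infty .
\]
For a reward $R$, the optimal value functions are $Q_h^R,V_h^R$, and those of $\pi$ are $Q_h^{\pi,R},V_h^{\pi,R}$. Every function indexed by step $H+1$ is zero. We write $P_hV(x)$ and $\sd_h(V)(x)$ for the mean and standard deviation of $V(s')$ under $s'\sim P_h(\cdot\mid x)$. For a function $U$ on $\cX$, let $\oU(s)=\max_aU(s,a)$. Clipping to $[0,1]$ is denoted by $\cl$.

\subsection{Concave Utility Reinforcement Learning}

For a differentiable concave utility $F$, define the Bregman divergence
\[
D(u,v)=F(v)+\ip{\nabla F(v)}{u-v}-F(u)\ge0 .
\]

\begin{assumption}[Lipschitz and Smooth Utility]\label{asm}
The utility $F\colon\R^{[H]\times\cX}\to\R$ is concave and differentiable. There are known $G>0$ and $L\ge0$ such that every coordinate of $\nabla F(u)$ lies in $[-G,G]$ for $u\in\cP$, and $D(u,v)\le\frac{HL}2\|u-v\|^2$ for all $u,v$.
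\end{assumption}

The learner may query single coordinates of $\nabla F(u)$ at sparse vectors $u\in\cP$. Values outside $\cP$ appear only in the analysis, so it suffices that an extension as above exists. Assumptions 2.1 and 2.2 of \citet{lin} imply this with the same $G$ and $L$ (Proposition~\ref{prop:ext}). Appendix~\ref{app:obj} also gives examples in which each gradient coordinate depends on the entire occupancy measure.

\subsection{Linear MDPs}

\begin{definition}[Linear MDP; \citealp{jin}]\label{def:lin}
There are a known map $\phi\colon\cX\to\R^d$ with $\|\phi(x)\|_2\le1$, a known $B\ge1$, and unknown maps $T_h\colon\cS\to\R^d$ such that $P_h(s'\mid x)=\phi(x)^\top T_h(s')$ and $\|\sum_sT_h(s)V(s)\|_2\le B\|V\|_\infty$ for all $V\colon\cS\to\R$.
\end{definition}

After rescaling $\phi$, the linear and bilinear MDPs of \citet{lin} are special cases in which $T_h$ does not depend on $h$. The constant $B$ will enter only through logarithms.

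\subsection{Learning Objective}

Fix an occupancy measure $\mu^\star$ that maximizes $F$, and let $\Sub(\pi)=F(\mu^\star)-F(\mu^\pi)$. As in \citet{lin}, the learner outputs a mixture policy, which draws one Markov policy at the start of an episode. We count the trajectories needed to make $\Sub\le\epsilon$. Put $R^\star=\nabla F(\mu^\star)$, $V^\star_h=V_h^{R^\star}$, and
\[
\Var=\max_\pi\E^\pi\sum_{h=1}^H\sd_h^2(V^\star_{h+1})(x_h).
\]
The learner does not know $\Var$. It always satisfies $\Var\le8H^2G^2$ (Lemma~\ref{lem:basic}).

\section{A Frank--Wolfe Framework for Solving CURL}\label{sec:framework}

\paragraph{Normalization.} In the algorithms and their analysis, we replace $F(u)$ by $(F(u)+G\ip{\mathbf 1}{u})/(2HG)$. This divides suboptimality gaps by $2HG$. Gradients on $\cP$ now take values in $[0,1/H]$, and their value functions take values in $[0,1]$. With $\kappa=1+(\log|\cA|)/d$ and $M=\max\{1,\kappa L/(2G)\}$,
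\begin{equation}\label{eq:smooth}
D(u,v)\le\frac{M}{2\kappa}\|u-v\|^2\le\frac M2\|u-v\|^2 .
\end{equation}
The symbols $\epsilon$ and $\Var$ keep their original units. The normalized variance is $\mathsf v=\Var/(2HG)^2$.

\paragraph{Parameters.} For $\epsilon\in(0,2HG)$ and $\delta\in(0,1)$, set
\[
m_\star=\lceil\log_2(2HG/\epsilon)\rceil,\quad \Xi=dHBM2^{m_\star}/\delta,\quad \iota=C_0\log\Xi,\quad \beta=\iota^2\sqrt d,\quad N=\lceil\iota^6\Xi^3\rceil .
\]
The proofs involve finitely many numerical constants and fixed polynomials in $(\iota,\Xi)$. We choose the numerical constant $C_0$ so large that $\iota$ exceeds the former and $e^\iota$ exceeds the latter.

\begin{algorithm}[H]
\caption{Single-Trajectory Frank--Wolfe}\label{alg:fw}
\begin{algorithmic}[1]
\State $\tR\gets0$.
\For{$\gamma=2^{-1},2^{-2},\ldots,2^{-m_\star}$}
\State $\Plan\gets\mathtt{Explore}(\tR,\gamma)$. \Comment{Algorithm~\ref{alg:exp}}
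\State $T\gets\lceil104M\iota/\gamma\rceil$. Let $u_0\in\cP$ be any point mass at each step.
\For{$t=1,\ldots,T$}
\State $R_t\gets\nabla F(u_{t-1})$ and $\pi_t\gets\Plan(R_t)$.
\State Run $\pi_t$ once. Let $e_t\in\cP$ be the indicator of the pairs $(h,x_h)$ visited.
\State $u_t\gets u_{t-1}+\min\{1,2/t\}(e_t-u_{t-1})$.
\EndFor
\State $\tR\gets\frac1T\sum_tR_t$, and $\mix\gets$ the uniform mixture of $\pi_1,\ldots,\pi_T$.
\EndFor
\State \Return $\mix$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fw} halves its target accuracy $\gamma$ from one stage to the next. Each stage first builds a planner, that is, a map from rewards to policies, with the help of a \emph{pilot reward} $\tR\approx R^\star$. It then takes Frank--Wolfe steps. All rewards are evaluated on demand. We require the following of the planner.

\begin{definition}[Accurate Planner]\label{def:acc}
Let $\theta(u)=1+\sqrt{D(\mu^\star,u)/\gamma}$. A planner is $\gamma$-accurate if $\ip{R}{\mu^\star-\mu^{\Plan(R)}}\le\gamma\theta(u)/4$ for all $u\in\cP$ and $R=\nabla F(u)$.
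\end{definition}

Such a planner may be poor far from the optimum. This does no harm, because the same divergence appears on the favorable side of the next inequality.

\begin{lemma}[Suboptimality Decomposition]\label{lem:fw}
In any stage, conditionally on the planner, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:fw}
\Sub(\mix)+\frac1T\sum_{t=1}^TD(\mu^\star,u_{t-1})\le\frac1T\sum_{t=1}^T\ip{R_t}{\mu^\star-\mu^{\pi_t}}+\frac{52M\iota}T .
\end{equation}
If \eqref{eq:fw} holds and the planner is $\gamma$-accurate, then $\Sub(\mix)\le\gamma$ and $\|\frac1T\sum_tR_t-R^\star\|_*\le\sqrt{2M\gamma}$.
\end{lemma}

Although each step sees a single trajectory, \eqref{eq:fw} has no term of order $T^{-1/2}$. The proof is in Appendix~\ref{app:fw}.

\section{Variance-Weighted Exploration for CURL}\label{sec:main}

We now construct an accurate planner. Section~\ref{sec:design} describes the procedure, and Sections~\ref{sec:sc} and~\ref{sec:sketch} state and explain the guarantee.

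\subsection{Algorithm Design}\label{sec:design}

Each stage starts with an empty dataset. Let $x_{i,h}=(s_{i,h},a_{i,h})$ be the pair visited at step $h$ of its $i$th exploration episode, and let $\phi_{i,h}=\phi(x_{i,h})$.

\paragraph{Weighted Regression.} Before episode $k$, with weights $\sigma_{i,h}$ given by \eqref{eq:sigma}, define
\[
\Lambda_{k,h}=\frac{I}{B^2}+\sum_{i<k}\frac{\phi_{i,h}\phi_{i,h}^\top}{\sigma^2_{i,h}(x_{i,h})},\qquad
\hP_{k,h}V=\phi^\top\Lambda_{k,h}^{-1}\sum_{i<k}\frac{\phi_{i,h}V(s_{i,h+1})}{\sigma^2_{i,h}(x_{i,h})},\qquad
b_{k,h}=\beta\|\phi\|_{\Lambda_{k,h}^{-1}} .
\]

\paragraph{Planning.} For a reward $R$, we use least-squares value iteration with no bonus:
\begin{equation}\label{eq:lsvi}
\hQ^R_{k,h}=\cl\bigl(R_h+\hP_{k,h}\hV^R_{k,h+1}\bigr),\qquad \hV^R_{k,h}(s)=\max_a\hQ^R_{k,h}(s,a).
\end{equation}

\paragraph{Exploration.} Data are collected greedily with respect to an estimate of the uncertainty that lies ahead:
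\begin{equation}\label{eq:U}
U_{k,h}=\cl\bigl(2b_{k,h}+\hP_{k,h}\oU_{k,h+1}\bigr).
\end{equation}

\paragraph{Weights.} With $V=\hV^{\tR}_{k,h+1}$, set
\begin{equation}\label{eq:sigma}
\widehat v_{k,h}=\cl\Bigl(\cl(\hP_{k,h}V^2)-\bigl(\cl(\hP_{k,h}V)\bigr)^2\Bigr),\qquad
\sigma_{k,h}^2=M\gamma+\widehat v_{k,h}+d\,U_{k,h}+d\,b_{k,h}.
\end{equation}
The term $\widehat v_{k,h}$ estimates the variance under the pilot reward, and $M\gamma$ allows for the error of the pilot. The term $d\,U_{k,h}$ pays for covering the exploration values, and $d\,b_{k,h}$ limits the influence of any one sample.

\begin{algorithm}[H]
\caption{$\mathtt{Explore}(\tR,\gamma)$}\label{alg:exp}
\begin{algorithmic}[1]
\For{$n=1,\ldots,N$}
\State Compute $\hV^{\tR}_{n,h}$, $U_{n,h}$, and $\sigma_{n,h}$ for $h=H,\ldots,1$ by \eqref{eq:lsvi}--\eqref{eq:sigma}.
\State Collect one trajectory with the policy that is greedy for $U_{n,1},\ldots,U_{n,H}$.
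\State \textbf{Stop} if $\sum_{k\le n}\oU_{k,1}(s_{k,1})+\iota\le n\gamma/32$.
\EndFor
\State \Return the planner that maps $R$ to the greedy policy for $\hQ^R_{n+1,1},\ldots,\hQ^R_{n+1,H}$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}\label{sec:sc}

\begin{theorem}[Sample Complexity]\label{thm:main}
Consider a linear MDP (Definition~\ref{def:lin}) and a utility satisfying Assumption~\ref{asm}. Let $\epsilon\in(0,2HG)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:fw} returns an $\epsilon$-optimal mixture policy and collects at most
\[
C\iota^5\left(\frac{d^2H\,\Var}{\epsilon^2}+\frac{d^2H^3(dG+\kappa L)}{\epsilon}\right)
\]
trajectories. Here $C$ is a numerical constant, $\Var\le8H^2G^2$, and $\kappa=1+(\log|\cA|)/d$. The number of arithmetic operations, feature evaluations, and gradient queries is polynomial in $d$, $H$, $|\cA|$, $(G+L)/\epsilon$, and $\log(B/\delta)$, and does not depend on $|\cS|$.
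\end{theorem}

Since $\epsilon<2HG$, the bound is always $\tO(H^4(d^3G^2+d^2L^2)/\epsilon^2)$. Up to logarithmic factors, it is therefore never larger than \eqref{eq:old} or either bound of \citet{lin} for bilinear MDPs. If $|\cA|\le2^d$ and $\epsilon\le\min\{G/d,G^2/L\}$, it is $\mathcal O(\iota^5d^2H^3G^2/\epsilon^2)$, which matches Theorem~\ref{thm:lower}.

The rate improves to $\tO(1/\epsilon)$ whenever $\Var=0$. One example is imitation from states alone, where $F(u)=-\sum_{h,s}(\sum_au_h(s,a)-\nu_h(s))^2$ and the state distributions $\nu_h$ are those of an unknown policy. There $R^\star=0$ and $G=L=2$, so $\tO(d^3H^3/\epsilon)$ trajectories suffice.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

By Lemma~\ref{lem:fw}, it remains to show that exploration stops early and returns an accurate planner. We use the exact counterpart of \eqref{eq:U},
\begin{equation}\label{eq:W}
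W_{k,h}=\cl\bigl(b_{k,h}+P_h\oW_{k,h+1}\bigr).
\end{equation}

\paragraph{Value Estimation Error ($\cE_{\mathrm V}$).} For a fixed reward, the functions in \eqref{eq:lsvi} have $d$ parameters, while those in \eqref{eq:U} have order $d^2$. A radius $\beta=\tO(\sqrt d)$ serves both, provided their variances at past samples are $\mathcal O(\sigma^2)$ and $\mathcal O(\sigma^2/d)$, respectively. An induction verifies this together with $W_{k,h}\le U_{k,h}\le3W_{k,h}$ (Lemma~\ref{lem:ind}). Because $W_{k,h}$ decreases in $k$, a weight chosen now remains valid in all later episodes.

\paragraph{Error from Data-Dependent Rewards ($\cE_{\mathrm R}$).} The rewards $R_t$ depend on the exploration data and have no low-dimensional parametrization. We describe $R=\nabla F(u)$ as follows. Start from $v=\mu^\star$, and adjust one coordinate of $v$ whenever $\nabla F(v)$ differs from $R$ by more than $\alpha$ at a sampled state. Each adjustment lowers $D(v,u)$ by at least $\alpha^2/(2M)$, so there are at most $2MD(\mu^\star,u)/\alpha^2$ of them. Chaining over these short descriptions shows that replacing $R^\star$ by $R$ adds at most $\theta(u)b_{k,h}$ to the regression error (Lemma~\ref{lem:ER}). Definition~\ref{def:acc} permits exactly this growth.

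\paragraph{Putting Everything Together.} The planning error is at most $4\theta(u)\E_\rho\oW_{n+1,1}$, and the stopping rule ensures $\E_\rho\oW_{n+1,1}\le\gamma/16$ (Lemma~\ref{lem:plan}). An elliptical potential argument bounds the stopping time (Lemma~\ref{lem:stop}). Lemma~\ref{lem:fw} then supplies the next pilot, and the costs of the stages form a geometric series. Appendix~\ref{app:main} contains the full proof.

\section{Lower Bounds for CURL}\label{sec:lower}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a numerical $c>0$ such that the following holds for all $d\ge3$, $H\ge2$, $G>0$, $L\ge0$, and $0<\epsilon\le HG/3072$. Suppose a learner adaptively collects $n\ge1$ trajectories and outputs a mixture of Markov policies, and that
\[
\text{(i)}\quad n\le c\,d^2H^3G^2/\epsilon^2\qquad\text{or}\qquad\text{(ii)}\quad n\le c\,HL/\epsilon .
\]
Then there are a linear MDP with $B\le3$ and $|\cA|\le2^d$, and a coordinate-separable utility satisfying Assumption~\ref{asm}, for which $\Sub>\epsilon$ with probability at least $1/4$. In case (i), the utility is linear. In case (ii), the features are constant, $|\cA|=2$, and $\Var=0$.
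\end{theorem}

Part (i) adapts the regret lower bound of \citet{zgs} to our objective. Part (ii) shows that the $1/\epsilon$ rate for $\Var=0$ is optimal. Letting $L$ grow, it also shows that Lipschitzness alone cannot give a bound independent of $|\cS|$. Both parts are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

In linear MDPs with step-dependent transitions, smooth concave utilities can be optimized efficiently at the minimax rate of standard RL, and smoothness affects only a term of order $1/\epsilon$. Three questions remain. First, our upper and lower bounds on the coefficient of $L/\epsilon$ differ by a factor of about $d^2H^2$. Second, if the transitions are shared across steps, our construction gives only $\Omega(d^2H^2G^2/\epsilon^2)$, so a factor of $H$ remains open in that subclass. Third, our guarantee concerns the returned policy. \citet{lin} also bound the cumulative regret of the policies played, up to their projection error, and we do not improve that bound.

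\appendix

\section{Objectives Covered by Assumption~\ref{asm}}\label{app:obj}

This appendix uses the original units.

\begin{proposition}[Separable Utilities]\label{prop:ext}
Let $F(u)=\sum_hf_h(u_h)$, where each $f_h$ is concave, differentiable, and $G$-Lipschitz in $\ell_1$ on $[0,1]^\cX$. Suppose that $\|\nabla f_h(y)-\nabla f_h(y')\|_\infty\le L\|y-y'\|_1$ and that $[\nabla f_h(y)](x)$ depends only on $y(x)$. Then $F$ has an extension satisfying Assumption~\ref{asm}.
\end{proposition}

\begin{proof}
Write $[\nabla f_h(y)](x)=g_{h,x}(y(x))$. Each $g_{h,x}\colon[0,1]\to[-G,G]$ is nonincreasing and $L$-Lipschitz. Continuing it by constants to the left and right preserves these properties. Hence $\sum_h[f_h(0)+\sum_x\int_0^{u_h(x)}g_{h,x}]$ is a differentiable concave extension of $F$. It satisfies $D(u,v)\le\frac L2\sum_h\|u_h-v_h\|_2^2\le\frac{HL}2\|u-v\|^2$.
\end{proof}

The same argument applies to sums of concave functions of the masses of disjoint groups of pairs. This covers the group-entropy and state-density examples of \citet{lin}, without their loss of the group size in $L$. We do not claim that every utility satisfying their abstract gradient locality condition has such an extension.

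Assumption~\ref{asm} also allows utilities with no locality. If $K\succeq0$ has entries in $[-1,1]$ and $\nu\in\cP$, then kernel mean matching, $-\frac12\sum_h(u_h-\nu_h)^\top K(u_h-\nu_h)$, has $G=2$ and $L=1$. For any number of rewards $r_j$ bounded by $G$, the soft minimum $-\tau\log\sum_j\exp(-\ip{r_j}{u}/\tau)$ has $L=HG^2/\tau$.

\section{Additional Related Work}\label{app:related}

\paragraph{Concave Utilities with Function Approximation.} The closest work is \citet{lin}, whose problem and objective we adopt. \citet{mj} and \citet{li} treat functions of a finite-dimensional vector of returns, the latter with an optimistic planning oracle. \citet{huang} assume known next-state features and do not give an efficient policy search.

\paragraph{Frank--Wolfe Methods.} The reduction from CURL to a sequence of linear problems is due to \citet{hazan}; see also \citet{zahavy}. Gradients at empirical averages are used by \citet{ad}, \citet{cheung}, and \citet{mutny}. The last of these takes one trajectory per step in a known Markov chain. The auxiliary sequence in our proof of Lemma~\ref{lem:fw} is a variant of a device of \citet{njls}. What we add is inequality \eqref{eq:fw} for the occupancy measure of the mixture, and the use of its divergence term to absorb statistical error.

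\paragraph{Exploration in Linear MDPs.} Using the bonus as a reward follows \citet{wang}, and clipped uncertainty recursions with a stopping rule follow \citet{kaufmann}. Weighting by variance and uncertainty comes from \citet{zgs}, \citet{zg}, and \citet{he}. It was applied to reward-free exploration by \citet{hu}. \citet{wag} obtained the optimal dependence on $d$ for reward-free exploration. \citet{zhao} prove a variance-dependent regret bound for standard RL, using a double induction on a single concentration event as we do in Lemma~\ref{lem:ind}. For standard RL, Theorem~\ref{thm:main} has a smaller $1/\epsilon$ term than the sample complexities implied by these regret bounds (Table~\ref{tab}), but it gives no regret bound itself.

\paragraph{Uniform Concentration.} Lemma~\ref{lem:ER} turns a mistake bound into a small family of predictors, as in \citet{bps}. It then applies sequential symmetrization and chaining, as in \citet{rst}. Our use of these tools takes the Bregman divergence of the utility as the potential, which localizes the bound at $\mu^\star$.

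\begin{table}[h]
\centering\small
\caption{Worst-case numbers of trajectories, without logarithmic factors. The rows for standard RL have $G=1$ and convert regret bounds. Only \citet{lin} require the same transitions at every step; $d_\psi$ is the dimension of their next-state features.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Problem & Sample Complexity & Gap\\
\midrule
\citet{he} & RL, linear & $d^2H^3/\epsilon^2+d^7H^8/\epsilon$ & $\epsilon$\\
\citet{zhao} & RL, linear & $d^2H^3/\epsilon^2+d^5H^4/\epsilon$ & $\epsilon$\\
\citet{lin} & CURL, bilinear & $H^8d(d^2+d_\psi)(G+L)^4/\epsilon^4$ & $\epsilon$\\
\citet{lin} & CURL, bilinear & $H^4[G^2d(d^2+d_\psi+d_\Pi)+L^2d^3(d^2+d_\Pi)]/\epsilon^2$ & $\epsilon+\varepsilon_{\mathrm{proj}}$\\
\citet{lin} & CURL, linear & $H^4(G^2d+L^2d^6)(d^2+d_\Pi)/\epsilon^2$ & $\epsilon+\varepsilon_{\mathrm{proj}}$\\
\midrule
Theorem~\ref{thm:main} & CURL, linear & $d^2H^3G^2/\epsilon^2+d^2H^3(dG+L)/\epsilon$ & $\epsilon$\\
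\bottomrule
\end{tabular}
\end{table}

\section{Deferred Proofs for Section~\ref{sec:framework}}\label{app:fw}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
Write $\mu_t=\mu^{\pi_t}$. This is the conditional mean of $e_t$ given the past. Let $\ell_v(y)=F(v)+\ip{\nabla F(v)}{y-v}$ be the tangent of $F$ at $v$.

\emph{Two running averages.} Set $z_1=e_1$ and $z_t=2e_t-u_{t-1}$ for $t\ge2$. The update gives $tu_t=(t-1)u_{t-1}+z_t$. Define $y_t=2\mu_t-z_t$, $v_0=u_0$, and $tv_t=(t-1)v_{t-1}+y_t$. Then $\mu^{\mix}=(u_T+v_T)/2$, and all these vectors have norm at most $5$. Since $\|v_t-v_{t-1}\|\le10/t$, \eqref{eq:smooth} gives
\[
tF(v_t)\ge t\,\ell_{v_{t-1}}(v_t)-\frac{50M}t=(t-1)F(v_{t-1})+\ell_{v_{t-1}}(y_t)-\frac{50M}t .
\]
The same holds for $(u_t,z_t)$. Sum both inequalities over $t$. Concavity, the identity $y_t+z_t=2\mu_t$, and $\sum_{t\le T}1/t\le\iota$ yield
\begin{equation}\label{eq:two}
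2TF(\mu^{\mix})\ge2\sum_t\ell_{u_{t-1}}(\mu_t)+\sum_tX_t-100M\iota,\qquad X_t=\ell_{v_{t-1}}(y_t)-\ell_{u_{t-1}}(y_t).
\end{equation}

\emph{The noise.} We have $X_1=0$. For $t\ge2$, we have $y_t=u_{t-1}+2(\mu_t-e_t)$, so
\[
X_t=D(u_{t-1},v_{t-1})+2\ip{g_t}{\mu_t-e_t},\qquad g_t=\nabla F(v_{t-1})-\nabla F(u_{t-1}).
\]
The vectors $u_{t-1}$ and $v_{t-1}$ are determined before $e_t$ is drawn. Moreover, $|\ip{g_t}{e_t}|\le\|g_t\|_*$, and $\|g_t\|_*^2\le2MD(u_{t-1},v_{t-1})$ by Lemma~\ref{lem:basic}. Hoeffding's lemma gives
\[
\E\bigl[e^{-X_t/(4M)}\mid\text{past}\bigr]\le\exp\Bigl(-\frac{D(u_{t-1},v_{t-1})}{4M}+\frac{\|g_t\|_*^2}{8M^2}\Bigr)\le1 .
\]
By Markov's inequality, $\sum_tX_t\ge-4M\iota$ with probability at least $1-e^{-\iota}$. Put $D_t=D(\mu^\star,u_{t-1})$. Substituting $\ell_{u_{t-1}}(\mu_t)=F(\mu^\star)+D_t-\ip{R_t}{\mu^\star-\mu_t}$ into \eqref{eq:two} proves \eqref{eq:fw}.

\emph{An accurate planner.} In this case $\ip{R_t}{\mu^\star-\mu_t}\le(\gamma+\sqrt{\gamma D_t})/4\le(3\gamma+D_t)/8$. Since $52M\iota/T\le\gamma/2$, \eqref{eq:fw} gives $\Sub(\mix)+\frac7{8T}\sum_tD_t\le\frac78\gamma$. Both terms on the left are nonnegative. Thus $\Sub(\mix)\le\gamma$ and $\frac1T\sum_tD_t\le\gamma$. Lemma~\ref{lem:basic} and Jensen's inequality give $\|\frac1T\sum_tR_t-R^\star\|_*\le\frac1T\sum_t\sqrt{2MD_t}\le\sqrt{2M\gamma}$.
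\end{proof}

\section{Deferred Details and Proofs for Section~\ref{sec:main}}\label{app:main}

Until the proof of Theorem~\ref{thm:main}, we fix one stage and condition on all earlier stages. The pilot is then a fixed reward with values in $[0,1/H]$, and we assume
\begin{equation}\label{eq:pilot}
\|\tR-R^\star\|_*\le2\sqrt{M\gamma}.
\end{equation}
For the analysis, we let exploration run for all $N$ episodes, ignoring the stopping rule. This does not change the episodes before it stops. The symbol $\E_k$ denotes expectation given the episodes before $k$.

When $h$ is fixed, we abbreviate $x_i=x_{i,h}$, $s_i'=s_{i,h+1}$, $\sigma_i=\sigma_{i,h}(x_i)$, and $z_i=\phi(x_i)/\sigma_i$. The weight $\sigma_i\ge\sqrt{M\gamma}\ge\sqrt\gamma$ is determined before $s_i'$ is drawn. In particular, $\log\det(B^2\Lambda_{N+1,h})\le d\log(1+NB^2/\gamma)\le d\iota$. Define the seminorms
\[
\cN_{k,h}(V)=\Bigl\|\sum_{i<k}z_i\frac{V(s_i')-P_hV(x_i)}{\sigma_i}\Bigr\|_{\Lambda_{k,h}^{-1}},\qquad
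\varsigma_{k,h}(V)=\max_{i<k}\frac{\sd_h(V)(x_i)}{\sigma_i},
\]
where an empty maximum is zero. With $w_V=\sum_sT_h(s)V(s)$, we have $P_hV=\phi^\top w_V$ and
\[
(\hP_{k,h}-P_h)V=\phi^\top\Lambda_{k,h}^{-1}\Bigl(\sum_{i<k}z_i\frac{V(s_i')-P_hV(x_i)}{\sigma_i}-\frac{w_V}{B^2}\Bigr).
\]
Cauchy--Schwarz, the bound $\|w_V\|_2\le B\|V\|_\infty$, and Lemma~\ref{lem:std}(a) give
\begin{equation}\label{eq:ridge}
|(\hP_{k,h}-P_h)V|\le\frac{\cN_{k,h}(V)+\|V\|_\infty}{\beta}\,b_{k,h},\qquad \cN_{k,h}(V)\le2\sqrt{N/\gamma}\,\|V\|_\infty .
\end{equation}

\subsection{Covering Arguments}

Every regression coefficient fitted to a $[0,1]$-valued target lies in $\mathcal B=\{w:\|w\|_2\le B^2N/\gamma\}$. For $r\colon\cX\to\R$, put $V_{r,w}(s)=\max_a\cl(r(s,a)+\phi(s,a)^\top w)$. Define the fixed classes
\begin{align*}
\mathcal V^{(1)}_h&=\bigl\{V_{r,w},\ V_{r,w}^2\ :\ r\in\{\tR_{h+1},R^\star_{h+1}\},\ w\in\mathcal B\bigr\},\\
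\mathcal V^{(2)}_h&=\bigl\{s\mapsto\max_a\cl\bigl(\phi(s,a)^\top w+\|\phi(s,a)\|_A\bigr)\ :\ w\in\mathcal B,\ 0\preceq A\preceq4\beta^2B^2I\bigr\}.
\end{align*}
Then $\hV^{\tR}_{k,h+1}$ and its square belong to $\mathcal V^{(1)}_h$, and $\oU_{k,h+1}\in\mathcal V^{(2)}_h$. Changing the parameters changes these functions by at most $2\|w-w'\|_2+\|A-A'\|_F^{1/2}$ in the supremum norm. Let $\zeta=\sqrt{\gamma/(dN)}$. The volumetric bound for Euclidean balls shows that $\mathcal B$ has a $\zeta$-net of size at most $e^{d\iota}$, and that $\mathcal V_h^{(p)}$ has an internal $\zeta$-net of size at most $e^{d^p\iota}$ for $p=1,2$.

\subsection{Theoretical Guarantees}

\begin{definition}[Good Event]\label{def:good}
Let $\cE=\cE_{\mathrm V}\cap\cE_{\mathrm R}\cap\cE_{\mathrm M}$, where the three events are as follows.
\begin{itemize}
\item[$\cE_{\mathrm V}$:] For all $k\le N+1$, $h<H$, and $c\ge1$,
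\begin{align}
V\in\mathcal V^{(1)}_h,\ \varsigma_{k,h}(V)\le8c&\ \Longrightarrow\ |(\hP_{k,h}-P_h)V|\le c\,b_{k,h},\label{eq:V1}\\
V\in\mathcal V^{(2)}_h,\ \varsigma_{k,h}(V)\le2/\sqrt d&\ \Longrightarrow\ |(\hP_{k,h}-P_h)V|\le b_{k,h}.\label{eq:V2}
\end{align}
\item[$\cE_{\mathrm R}$:] For all $k\le N+1$, $h<H$, $w\in\mathcal B$, $u\in\cP$, and $R=\nabla F(u)$,
\[
\bigl|(\hP_{k,h}-P_h)(V_{R_{h+1},w}-V_{R^\star_{h+1},w})\bigr|\le\theta(u)\,b_{k,h}.
\]
\item[$\cE_{\mathrm M}$:] Both inequalities of Lemma~\ref{lem:mult} hold for $Y_k=\oU_{k,1}(s_{k,1})$. For every $h$, the first one holds for $Y_k=\omega_{k,h}^2$, where $\omega_{k,h}=\min\{1,\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}/\sigma_{k,h}(x_{k,h})\}$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:mult}, $\cE_{\mathrm M}$ fails with probability at most $(H+2)e^{-\iota}$.

\begin{lemma}[Value-Regression Confidence]\label{lem:EV}
$\Pr(\cE_{\mathrm V})\ge1-e^{-\iota}$.
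\end{lemma}

\begin{proof}
Fix $h$, $p$, an element $V_0$ of the net of $\mathcal V_h^{(p)}$, and $\varsigma\in\{j/\sqrt d:1\le j\le\lceil\sqrt{d/\gamma}\rceil\}$. Let
\[
\eta_i=\mathbf 1\{\sd_h(V_0)(x_i)\le\varsigma\sigma_i\}\,\bigl(V_0(s_i')-P_hV_0(x_i)\bigr)/\sigma_i .
\]
The indicator is determined before $s_i'$ is drawn. Hence $\eta_i$ is conditionally centered with variance at most $\varsigma^2$. By \eqref{eq:sigma}, $|\eta_i|\|z_i\|_{\Lambda_{i,h}^{-1}}\le b_{i,h}(x_i)/(\beta\sigma_i^2)\le1/(d\beta)$. Apply Lemma~\ref{lem:bern} with $t=3d^p\iota$. There are at most $e^\iota$ triples $(h,p,\varsigma)$, each with at most $e^{d^p\iota}$ net elements. All the resulting bounds therefore hold together with probability at least $1-e^{-\iota}$.

Now take any $k$ and $V\in\mathcal V^{(p)}_h$, and let $V_0$ be a net element within $\zeta$ of $V$. Then $\varsigma_{k,h}(V_0)\le\min\{\gamma^{-1/2},\varsigma_{k,h}(V)+d^{-1/2}\}$, and $\cN_{k,h}(V-V_0)\le2$ by \eqref{eq:ridge}. For the smallest grid value $\varsigma\ge\varsigma_{k,h}(V_0)$, all indicators with $i<k$ equal one. Consequently,
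\[
\cN_{k,h}(V)\le4\sqrt{3d^p\iota}\,\bigl(\varsigma_{k,h}(V)+2d^{-1/2}\bigr)+9d^{p-1}\iota/\beta+2 .
\]
Under the hypothesis of \eqref{eq:V1}, this is at most $70c\sqrt{d\iota}+\sqrt d+2\le c\beta-1$. Under that of \eqref{eq:V2}, it is at most $28\sqrt{d\iota}+\sqrt d+2\le\beta-1$. Both conclusions follow from \eqref{eq:ridge}.
\end{proof}

\begin{lemma}[Confidence for All Gradients]\label{lem:ER}
$\Pr(\cE_{\mathrm R})\ge1-e^{-\iota}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $D(\mu^\star,u)\le2$ on $\cP$. Each $u\in\cP$ therefore has a level $\Delta\in\{\gamma,2\gamma,3\gamma,\ldots,2\}$ with $D(\mu^\star,u)\le\Delta$ and $\sqrt{\Delta/\gamma}\le\theta(u)$. Fix $h<H$, a level $\Delta$, and a point $w$ in the net of $\mathcal B$.

\emph{Symmetrization.} For each $i\le N$, draw a second next state $s_i''\sim P_h(\cdot\mid x_i)$, conditionally independent of the real data given $x_i$. The algorithm never sees it. Sort $s_i',s_i''$ by a fixed order on $\cS$ into $s_i^-\le s_i^+$. Let $\xi_i=1$ if $s_i'>s_i''$, let $\xi_i=-1$ if $s_i'<s_i''$, and toss a fair coin in case of a tie. Then $V(s_i')-V(s_i'')=\xi_i(V(s_i^+)-V(s_i^-))$ for every $V$. Let $\mathcal G_i$ be generated by all real and auxiliary data of the earlier episodes, by episode $i$ up to $x_i$, and by $(s_i^-,s_i^+)$. By exchangeability, $\xi_i$ is a uniform sign given $\mathcal G_i$.

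\emph{Codes.} Let $J=\lceil\log_2N\rceil\le\iota$ and $\alpha_j=2^{-j}\sqrt{2M\Delta}$. For $1\le j\le J$, a \emph{$j$-code} is a list of at most $4^j/\kappa$ symbols $(l,\bullet,a,e)\in[N]\times\{+,-\}\times\cA\times\{\pm1\}$. The only $0$-code is the empty list. A $j$-code defines
\[
v_i=\mu^\star+\frac{\kappa\alpha_j}M\sum_{\text{its symbols with }l\le i}e\,\mathbf 1_{(h+1,s_l^\bullet,a)},\qquad r_i=[\nabla F(v_i)]_{h+1},
\]
where $\mathbf 1_y$ is the coordinate vector of $y$. For a fixed code, $r_i$ is $\mathcal G_i$-measurable. Since $(\log|\cA|)/\kappa\le d$, the number of $j$-codes is at most $(5N|\cA|)^{4^j/\kappa}\le e^{4^jd\iota}$.

We claim that for every realization, every $R=\nabla F(u)$ with $D(\mu^\star,u)\le\Delta$, and every $j$, some $j$-code satisfies
\begin{equation}\label{eq:code}
|r_i(s_i^\bullet,a)-R_{h+1}(s_i^\bullet,a)|\le\alpha_j\qquad\text{for all }i,\bullet,a .
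\end{equation}
For $j=0$, this follows from Lemma~\ref{lem:basic}. For $j\ge1$, start from $v=\mu^\star$ and process $i=1,\ldots,N$ in order. As long as some $y=(h+1,s_i^\bullet,a)$ has $|(\nabla F(v)-R)(y)|>\alpha_j$, let $e$ be the sign of this difference, record $(i,\bullet,a,e)$, and add $e\kappa\alpha_j\mathbf 1_y/M$ to $v$. By \eqref{eq:three} and \eqref{eq:smooth}, this lowers $D(v,u)$ by at least
\[
\frac{\kappa\alpha_j^2}M-\frac M{2\kappa}\Bigl(\frac{\kappa\alpha_j}M\Bigr)^2=\frac{\kappa\Delta}{4^j}.
\]
Since $D(v,u)$ starts at most at $\Delta$ and stays nonnegative, at most $4^j/\kappa$ symbols are recorded. This proves the claim.

\emph{Chaining.} Put $Y_i(r)=(V_{r,w}(s_i^+)-V_{r,w}(s_i^-))/\sigma_i$. Fix $j\ge1$, a $j$-code with predictions $r_i$, and a $(j-1)$-code with predictions $r_i'$. Truncate $Y_i(r_i)-Y_i(r_i')$ to absolute value at most $6\alpha_j/\sqrt{M\gamma}$, and let $\eta_i$ be $\xi_i$ times the result. Then $\E[\eta_i\mid\mathcal G_i]=0$. By Lemma~\ref{lem:std}(b) with $t=4^{j+1}d\iota$, with probability at least $1-e^{-t}$,
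\begin{equation}\label{eq:link}
\Bigl\|\sum_{i<k}z_i\eta_i\Bigr\|_{\Lambda_{k,h}^{-1}}\le\frac{6\alpha_j}{\sqrt{M\gamma}}\sqrt{9\cdot4^jd\iota}\le26\sqrt{d\iota\Delta/\gamma}\qquad\text{for all }k\le N+1 .
\end{equation}
There are at most $e^{2\cdot4^jd\iota}$ such pairs of codes, $e^{d\iota}$ net points, and $e^\iota$ triples $(h,\Delta,j)$. Hence the event $\cE'$ that \eqref{eq:link} holds for all of them has probability at least $1-e^{-2\iota}$.

On $\cE'$, take $R=\nabla F(u)$ with level $\Delta$, and choose codes satisfying \eqref{eq:code} for $j=0,\ldots,J$. Consecutive predictions differ by at most $3\alpha_j$ at $s_i^\pm$, so no truncation occurs. The $0$-code predicts $R_{h+1}^\star$. For the $J$-code, $|Y_i(r_i)-Y_i(R_{h+1})|\le2\alpha_J/\sqrt{M\gamma}$. By Lemma~\ref{lem:std}(a), this remainder contributes at most $3\sqrt{\Delta/\gamma}$. Writing $\Psi=V_{R_{h+1},w}-V_{R^\star_{h+1},w}$ and telescoping over $j$, we obtain
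\begin{equation}\label{eq:ghost}
\Bigl\|\sum_{i<k}z_i\frac{\Psi(s_i')-\Psi(s_i'')}{\sigma_i}\Bigr\|_{\Lambda_{k,h}^{-1}}\le\bigl(26\iota^{3/2}\sqrt d+3\bigr)\theta(u).
\end{equation}

\emph{Removing the auxiliary states.} By Markov's inequality, with probability at least $1-e^{-\iota}$ the real data are such that $\cE'$ fails with conditional probability at most $e^{-\iota}$. Fix such data, and then any $k$, $h$, $u$, and net point $w$. Given the real data, $s_i''$ has law $P_h(\cdot\mid x_i)$. By Jensen's inequality, $\cN_{k,h}(\Psi)$ is at most the conditional mean of the left side of \eqref{eq:ghost}. That side never exceeds $2\sqrt{N/\gamma}\le e^\iota$. Thus $\cN_{k,h}(\Psi)\le(26\iota^{3/2}\sqrt d+3)\theta(u)+1$. Passing from the net to an arbitrary $w\in\mathcal B$ changes $\Psi$ by at most $2\zeta$ and $\cN_{k,h}(\Psi)$ by at most $4$. Therefore $\cN_{k,h}(\Psi)+\|\Psi\|_\infty\le\beta\theta(u)$, and \eqref{eq:ridge} completes the proof.
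\end{proof}

The next lemma verifies the variance hypotheses of $\cE_{\mathrm V}$. We use three consequences of \eqref{eq:W}: the function $W_{k,h}$ is nonincreasing in $k$, $\cl(b_{k,h})\le W_{k,h}$, and
\begin{equation}\label{eq:Wfacts}
P_h(\oW_{k,h+1})^2\le P_h\oW_{k,h+1}\le W_{k,h}.
\end{equation}

\begin{lemma}[Validity of the Weights]\label{lem:ind}
On $\cE_{\mathrm V}$, the following hold on $\cX$ for all $k\le N+1$ and $h\in[H]$.
\begin{enumerate}
\item[(a)] $|(\hP_{k,h}-P_h)\oU_{k,h+1}|\le b_{k,h}$ and $W_{k,h}\le U_{k,h}\le3W_{k,h}$.
\item[(b)] $|\hQ^{\tR}_{k,h}-Q^{\tR}_h|\le W_{k,h}$ and $|\widehat v_{k,h}-\sd_h^2(\hV^{\tR}_{k,h+1})|\le3b_{k,h}$.
\item[(c)] $P_h\oW_{k',h+1}\le\sigma_{k,h}^2/d$ for all $k'\ge k$, and $\sd_h(V^{\tR}_{h+1})\le3\sigma_{k,h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We induct forward on $k$ and, for each $k$, backward on $h$. At $h=H$, all regression targets vanish and the claims are immediate. Let $h<H$ and $V=\hV^{\tR}_{k,h+1}$.

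For $i<k$, part (a) at $(k,h+1)$ and part (c) at $(i,h)$ give
\[
\sd_h^2(\oU_{k,h+1})(x_i)\le P_h\oU_{k,h+1}(x_i)\le3P_h\oW_{k,h+1}(x_i)\le3\sigma_i^2/d .
\]
So \eqref{eq:V2} proves the first half of (a). It follows that $\cl(b_{k,h}+P_h\oU_{k,h+1})\le U_{k,h}\le\cl(3b_{k,h}+P_h\oU_{k,h+1})$. Together with (a) at $(k,h+1)$ and $\cl(3y)\le3\cl(y)$, this proves the second half.

By (b) at $(k,h+1)$, we have $|V-V^{\tR}_{h+1}|\le\oW_{k,h+1}$. Hence \eqref{eq:Wfacts} and (c) at $(i,h)$ give $\sd_h(V)(x_i)\le3\sigma_i+\sigma_i$ for $i<k$. Squaring is $2$-Lipschitz on $[0,1]$, so $\sd_h(V^2)(x_i)\le8\sigma_i$. By \eqref{eq:V1} with $c=1$, both $V$ and $V^2$ have regression error at most $b_{k,h}$. This gives the bound on $\widehat v_{k,h}$. Since $Q_h^{\tR}\in[0,1]$, it also gives $|\hQ^{\tR}_{k,h}-Q_h^{\tR}|\le\cl(b_{k,h}+P_h\oW_{k,h+1})=W_{k,h}$.

Finally, $P_h\oW_{k',h+1}\le P_h\oW_{k,h+1}\le U_{k,h}\le\sigma_{k,h}^2/d$. Hence $\sd_h(V_{h+1}^{\tR})\le\sd_h(V)+\sigma_{k,h}\le\sqrt{\widehat v_{k,h}+3b_{k,h}}+\sigma_{k,h}\le3\sigma_{k,h}$.
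\end{proof}

\begin{lemma}[Accuracy of the Planner]\label{lem:plan}
On $\cE$, if the stopping rule is met at episode $n$, then the returned planner is $\gamma$-accurate.
\end{lemma}

\begin{proof}
Let $k=n+1$, $u\in\cP$, $R=\nabla F(u)$, and $\theta=\theta(u)$. We show by backward induction that
\begin{equation}\label{eq:planind}
|(\hP_{k,h}-P_h)\hV^R_{k,h+1}|\le2\theta b_{k,h},\qquad|\hQ^R_{k,h}-Q^R_h|\le2\theta W_{k,h}.
\end{equation}
The first bound at step $h$ and the second at step $h+1$ imply the second at step $h$, since $\cl(2\theta y)\le2\theta\cl(y)$. The first bound is trivial at $h=H$.

For $h<H$, write $\hV^R_{k,h+1}=V_{R_{h+1},w}$ with $w\in\mathcal B$, and let $V^\circ=V_{R_{h+1}^\star,w}$. Optimal values are $1$-Lipschitz in the reward with respect to $\|\cdot\|_*$. The induction hypothesis, Lemma~\ref{lem:basic}, and \eqref{eq:pilot} give
\begin{align*}
|V^\circ-V_{h+1}^{\tR}|&\le\|R^\star-R\|_*+2\theta\oW_{k,h+1}+\|R-\tR\|_*\\
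&\le2\theta\oW_{k,h+1}+2\sqrt{2MD(\mu^\star,u)}+2\sqrt{M\gamma}\le2\theta\oW_{k,h+1}+3\theta\sqrt{M\gamma}.
\end{align*}
By Lemma~\ref{lem:ind}(c) and \eqref{eq:Wfacts}, $\varsigma_{k,h}(V^\circ)\le3+2\theta+3\theta\le8\theta$. So \eqref{eq:V1} bounds the regression error of $V^\circ$ by $\theta b_{k,h}$. The event $\cE_{\mathrm R}$ bounds that of $\hV^R_{k,h+1}-V^\circ$ by the same amount. This proves \eqref{eq:planind}.

For $\pi=\Plan(R)$, we have $(\hV^R_{k,h}-V_h^{\pi,R})(s)=(\hQ_{k,h}^R-Q_h^{\pi,R})(s,\pi_h(s))$. The first bound in \eqref{eq:planind} and the same recursion then give $|\hQ^R_{k,h}-Q_h^{\pi,R}|\le2\theta W_{k,h}$. Hence
\[
\ip{R}{\mu^\star-\mu^\pi}\le\E_\rho[V_1^R-V_1^{\pi,R}]\le4\theta\,\E_\rho\oW_{n+1,1}.
\]
By monotonicity of $W$, Lemma~\ref{lem:ind}(a), $\cE_{\mathrm M}$, and the stopping rule,
\[
n\,\E_\rho\oW_{n+1,1}\le\sum_{i\le n}\E_\rho\oU_{i,1}\le2\sum_{i\le n}\oU_{i,1}(s_{i,1})+2\iota\le n\gamma/16 .\qedhere
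\]
\end{proof}

\begin{lemma}[Stopping Time]\label{lem:stop}
There is a numerical constant $C_1$ such that, on $\cE$, the stopping rule is met within
\[
n_\gamma=\bigl\lceil C_1\iota^5\bigl(d^2H\mathsf v/\gamma^2+d^2H^2(d+M)/\gamma\bigr)\bigr\rceil\le N
\]
episodes.
\end{lemma}

\begin{proof}
Below, functions on $\cX$ in a term indexed by $(k,h)$ are evaluated at $x_{k,h}$. Fix $n\le N$ and let $A=\sum_{k\le n}\sum_h\E_k\cl(b_{k,h})$.

\emph{The exploration values.} Lemma~\ref{lem:ind}(a) gives $U_{k,h}\le3\cl(b_{k,h})+P_h\oU_{k,h+1}$. Because the exploration policy is greedy, this unrolls to
\begin{equation}\label{eq:UA}
\sum_{k\le n}\E_kU_{k,h}\le3A\qquad\text{for every }h .
\end{equation}

\emph{The weights.} Put $\tau_{k,h}^2=M\gamma+\widehat v_{k,h}+dU_{k,h}$. By Lemma~\ref{lem:ind}, \eqref{eq:pilot}, and \eqref{eq:Wfacts},
\[
\widehat v_{k,h}\le\sd_h^2(\hV^{\tR}_{k,h+1})+3U_{k,h},\qquad \sd_h(\hV^{\tR}_{k,h+1})\le\sd_h(V^\star_{h+1})+2\sqrt{M\gamma}+\sqrt{U_{k,h}}.
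\]
The first inequality also uses $\widehat v_{k,h}\le1$ and $\cl(b_{k,h})\le U_{k,h}$. Thus $\tau_{k,h}^2\le3\sd_h^2(V_{h+1}^\star)+13M\gamma+7dU_{k,h}$. With \eqref{eq:UA},
\[
\sum_{k\le n}\sum_h\E_k\tau_{k,h}^2\le n(3\mathsf v+13HM\gamma)+21dHA .
\]

\emph{The bonuses.} We drop the indices $(k,h)$. If $\omega<1$, then $b^2=\beta^2\omega^2(\tau^2+db)$, and solving for $b$ gives $b\le\beta\omega\tau+d\beta^2\omega^2$. If $\omega=1$, then $\cl(b)\le1\le d\beta^2\omega^2$. By Lemma~\ref{lem:std}(c) and $\cE_{\mathrm M}$, we have $\beta^2\sum_{k\le n}\sum_h\E_k\omega_{k,h}^2\le Z$, where $Z=6d^2H\iota^5$. Cauchy--Schwarz now yields
\[
A\le\sqrt{Z\bigl[n(3\mathsf v+13HM\gamma)+21dHA\bigr]}+dZ .
\]
Therefore $A\le2\sqrt{Zn(3\mathsf v+13HM\gamma)}+23dHZ$.

By $\cE_{\mathrm M}$ and \eqref{eq:UA}, the left side of the stopping rule is at most $6A+2\iota$. For a large enough $C_1$, this is at most $n\gamma/32$ at $n=n_\gamma$. Since $\mathsf v\le2$, we also have $n_\gamma\le\lceil4C_1\iota^5\Xi^3\rceil\le N$.
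\end{proof}

\subsection{Analysis of Sample Complexity: Proof of Theorem~\ref{thm:main}}

\begin{proof}
In the first stage, $\gamma=1/2$ and $\tR=0$. Condition \eqref{eq:pilot} holds because $\|R^\star\|_*\le1\le M$.

Suppose \eqref{eq:pilot} holds at the start of a stage. With conditional probability at least $1-(H+5)e^{-\iota}$, both $\cE$ and \eqref{eq:fw} hold. By Lemmas~\ref{lem:plan} and~\ref{lem:stop}, the stage then uses at most $n_\gamma+T$ trajectories and its planner is $\gamma$-accurate. By Lemma~\ref{lem:fw}, its mixture is $\gamma$-optimal, and the next pilot is within $\sqrt{2M\gamma}=2\sqrt{M\gamma/2}$ of $R^\star$. This is \eqref{eq:pilot} for the next stage.

All stages therefore succeed with probability at least $1-m_\star(H+5)e^{-\iota}\ge1-\delta$. The last accuracy $\gamma$ lies in $[\epsilon/(4HG),\epsilon/(2HG)]$, so the output is $\epsilon$-optimal in the original units. The sum of $n_\gamma+T$ over the stages is at most a numerical multiple of its last term. Substituting $\mathsf v=\Var/(2HG)^2$ and $M\le1+\kappa L/(2G)$ gives the stated bound.

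Each $u_t$ has at most $TH$ nonzero coordinates, and a pilot is an average of gradients at such vectors. Each run of \eqref{eq:lsvi} or \eqref{eq:U} solves $H$ linear systems of size $d$ and evaluates rewards and features only at stored states, for all actions. This proves the claim about computation.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the original units and use Assouad's method. Consider instances indexed by $\nu\in\{\pm1\}^q$ that share their features and utility. Suppose that flipping one bit changes the law of the data by at most $1/8$ in KL divergence. Suppose also that some function $\widehat\nu$ of the output policy satisfies $\Sub\ge\alpha\Ham(\widehat\nu,\nu)$, where $\Ham$ is the Hamming distance. For uniform $\nu$, Pinsker's inequality shows that each bit is decoded wrongly with probability at least $3/8$. Since $\Ham\le q$, we get $\Pr(\Ham>q/8)\ge1/4$. Hence some instance has $\Sub>\alpha q/8$ with probability at least $1/4$.

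\emph{Case (i).} Let $d'=d-2$, $H'=\lfloor H/2\rfloor$, and $\chi=768\epsilon/(HG)\le1/4$. Take $\cS=\{0,1\}$ and $\cA=\{\pm1\}^{d'}$. Episodes start in state $0$, which has reward zero. State $1$ is absorbing and has reward $G$. Let $\nu_h\in\{\pm1\}^{d'}$ for $h\le H'$ and $\nu_h=0$ otherwise, and set
\[
P_h(1\mid0,a)=\frac1H\Bigl(\frac12+\frac\chi{d'}\ip{a}{\nu_h}\Bigr)\in\Bigl[\frac1{4H},\frac3{4H}\Bigr].
\]
This is a linear MDP with $B\le3$. Indeed, take $\phi(0,a)=(1,a/\sqrt{d'},0)/\sqrt2$, $\phi(1,a)=(0,0,1)$, and
\[
T_h(1)=\Bigl(\frac1{\sqrt2H},\frac{\sqrt2\chi\nu_h}{H\sqrt{d'}},1\Bigr),\qquad T_h(0)=(\sqrt2,0,1)-T_h(1).
\]
From state $0$, every policy stays there until the end with probability at least $1/4$. Hence $V^\star_{h+1}(1)-V^\star_{h+1}(0)\ge G(H-h)/4\ge GH/8$ for $h\le H'$. The gap of a policy is the expected sum of the action gaps along its trajectory. A deterministic policy that plays $a_h$ in state $0$ at step $h$ therefore has gap at least
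\[
\sum_{h\le H'}\frac14\cdot\frac{2\chi\Ham(a_h,\nu_h)}{Hd'}\cdot\frac{GH}8=\frac{G\chi}{16d'}\sum_{h\le H'}\Ham(a_h,\nu_h).
\]
Any output is a distribution over deterministic policies. Decoding each bit by majority gives $\alpha=G\chi/(32d')$. Since $q=d'H'\ge d'H/3$, we have $\alpha q/8\ge\epsilon$.

Flipping a bit changes one Bernoulli parameter per episode by $2\chi/(Hd')$. The bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ and the chain rule give a total divergence of at most $32n\chi^2/(Hd'^2)$. This is at most $1/8$ under (i) if $c$ is small enough.

\emph{Case (ii).} Let $m=\lfloor L(H-1)/(1024\epsilon)\rfloor$. For small $c$, the condition $1\le n\le cHL/\epsilon$ implies $m\ge L(H-1)/(2048\epsilon)$ and $n\le m/8$. Take $\cS=[m]\times\{+,-\}$ and $\cA=\{0,1\}$. For $2\le h\le H$, the state $s_h$ equals $(j,\pm)$ with probability $(2\pm\nu_{h,j})/(4m)$, regardless of the past. The states $s_1$ and $s_{H+1}$ are uniform. A constant unit feature represents this MDP with $B=1$. Let
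\[
F(u)=-\sum_{h=2}^H\sum_s\psi\Bigl(u_h(s,1)-\frac1{4m}\Bigr),\qquad\psi(z)=\int_0^z\max\{-G,\min\{G,Ly\}\}\,dy .
\]
This utility is separable and satisfies Assumption~\ref{asm}. Playing action $1$ with probability $1/3$ at states of mass $3/(4m)$, and with probability $1$ elsewhere, attains the maximum $F=0$. Thus $R^\star=0$ and $\Var=0$.

Let $p_{h,j}$ be the probability that the output mixture plays action $1$ at state $(j,+)$ and step $h$. The corresponding occupancy is $(2+\nu_{h,j})p_{h,j}/(4m)$. Decode $\widehat\nu_{h,j}=1$ if $p_{h,j}\le1/2$, and $\widehat\nu_{h,j}=-1$ otherwise. A wrong bit puts this occupancy at distance at least $1/(8m)$ from $1/(4m)$. Since $L/(8m)\le256\epsilon/(H-1)\le G$, we may take $\alpha=\psi(1/(8m))=L/(128m^2)$. With $q=m(H-1)$, this gives $\alpha q/8\ge\epsilon$. Flipping a bit gives divergence $n(\log3)/(2m)\le1/8$.
\end{proof}

For transitions shared across steps, use the same $\nu$ at every step in case (i), and take the majority over $h\le H'$ as well. Then $\alpha q$ is unchanged and the divergence grows by a factor of at most $H$. This gives $\Omega(d^2H^2G^2/\epsilon^2)$, the order of the lower bound of \citet{wag}.

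\section{Useful Properties and Technical Tools}

\begin{lemma}[Basic Properties]\label{lem:basic}
After normalization, $\|\nabla F(u)-\nabla F(v)\|_*^2\le2MD(u,v)$ for all $u,v$. Moreover, $D\le2$ on $\cP\times\cP$, and $\mathsf v\le2$.
\end{lemma}

\begin{proof}
Expanding the definition gives
\begin{equation}\label{eq:three}
D(u+z,v)=D(u,v)+\ip{\nabla F(v)-\nabla F(u)}{z}+D(u+z,u).
\end{equation}
The left side is nonnegative, and the last term is at most $M\|z\|^2/2$. Minimizing over $z$ proves the first claim. On $\cP$, we have $D(u,v)\le D(u,v)+D(v,u)=\ip{\nabla F(v)-\nabla F(u)}{u-v}\le2$. Finally, $0\le P_hV^\star_{h+1}(x_h)\le V^\star_h(s_h)\le1$. For every policy, it follows that
\[
\E\sum_h\sd_h^2(V^\star_{h+1})(x_h)\le\E\sum_h\bigl[V_h^\star(s_h)^2-(P_hV^\star_{h+1}(x_h))^2\bigr]\le2\,\E\sum_h\bigl[V_h^\star(s_h)-P_hV^\star_{h+1}(x_h)\bigr]\le2 .\qedhere
\]
\end{proof}

\begin{lemma}[Multiplicative Concentration]\label{lem:mult}
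Let $Y_k\in[0,1]$ be determined by the first $k$ episodes. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$:
\[
\sum_{k\le n}\E_kY_k\le2\sum_{k\le n}Y_k+2\iota,\qquad\sum_{k\le n}Y_k\le2\sum_{k\le n}\E_kY_k+\iota .
\]
\end{lemma}

\begin{proof}
On $[0,1]$, $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_k(\E_kY_k/2-Y_k)$ and $\exp\sum_k(Y_k-2\E_kY_k)$ are supermartingales. Apply Ville's maximal inequality.
\end{proof}

In the last two lemmas, $(\mathcal G_i)$ is a filtration, $z_i\in\R^d$ is $\mathcal G_i$-measurable, and $\eta_i$ is $\mathcal G_{i+1}$-measurable with $\E[\eta_i\mid\mathcal G_i]=0$. We put $\Lambda_k=\lambda I+\sum_{i<k}z_iz_i^\top$ with $\lambda>0$, and $S_k=\sum_{i<k}z_i\eta_i$. We assume that $\log\det(\Lambda_{N+1}/\lambda)\le\Gamma$ for a constant $\Gamma$.

\begin{lemma}[Least-Squares Facts]\label{lem:std}
\leavevmode
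\begin{enumerate}
\item[(a)] For arbitrary real numbers $c_i$, $\|\sum_{i<k}c_iz_i\|_{\Lambda_k^{-1}}^2\le\sum_{i<k}c_i^2$.
\item[(b)] If $|\eta_i|\le r$, then with probability at least $1-e^{-t}$, $\|S_k\|_{\Lambda_k^{-1}}\le r\sqrt{\Gamma+2t}$ for all $k\le N+1$.
\item[(c)] $\sum_{i\le N}\min\{1,\|z_i\|^2_{\Lambda_i^{-1}}\}\le2\Gamma$.
\end{enumerate}
\end{lemma}

Part (a) follows from $X(\lambda I+X^\top X)^{-1}X^\top\preceq I$. Parts (b) and (c) are Theorem 1 and Lemma 11 of \citet{ay}.

Inequalities like the next one are known \citep{zgs,zg,ziemann,akhavan}. We need a form in which the dimension does not multiply $t$, and we prove it with the recursion used by \citet{dani} and \citet{lin}.

\begin{lemma}[Self-Normalized Bernstein Bound]\label{lem:bern}
Suppose $\E[\eta_i^2\mid\mathcal G_i]\le\varsigma^2$ and $|\eta_i|\|z_i\|_{\Lambda_i^{-1}}\le\varrho$ for constants $\varsigma,\varrho>0$. For $t\ge\max\{1,\Gamma\}$, with probability at least $1-e^{-t}$, $\|S_k\|_{\Lambda_k^{-1}}\le4\varsigma\sqrt t+3\varrho t$ for all $k\le N+1$.
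\end{lemma}

\begin{proof}
Let $r=4\varsigma\sqrt t+3\varrho t$ and $\vartheta=1/(8\varsigma^2+3\varrho r)$. Put $q_i=\|S_i\|^2_{\Lambda_i^{-1}}$, $a_i=\|z_i\|^2_{\Lambda_i^{-1}}$, and $c_i=z_i^\top\Lambda_i^{-1}S_i$. The Sherman--Morrison formula gives
\[
q_{i+1}-q_i=X_i-\frac{c_i^2}{1+a_i},\qquad X_i=\frac{2c_i\eta_i+a_i\eta_i^2}{1+a_i}.
\]
If $q_i\le r^2$, then $|c_i|\le r\sqrt{a_i}$, so $|X_i|\le2\varrho r+\varrho^2\le1/\vartheta$. Given $\mathcal G_i$, we also have
\[
\E X_i\le\frac{\varsigma^2a_i}{1+a_i},\qquad\vartheta\,\E X_i^2\le\vartheta\,\frac{8\varsigma^2c_i^2+2\varrho^2\varsigma^2a_i}{1+a_i}\le\frac{c_i^2+\varsigma^2a_i}{1+a_i}.
\]
Recall that $e^y\le1+y+y^2$ for $|y|\le1$. It follows that $\exp\bigl(\vartheta q_k-2\vartheta\varsigma^2\sum_{i<k}\frac{a_i}{1+a_i}\bigr)$, stopped when $q_k$ first exceeds $r^2$, is a supermartingale starting at one. Moreover, $\sum_i\frac{a_i}{1+a_i}\le\sum_i\log(1+a_i)\le\Gamma\le t$ and $r^2\ge16\varsigma^2t+3\varrho rt$. If the stopping time is reached, the supermartingale therefore exceeds $e^t$. By Ville's inequality, this has probability at most $e^{-t}$.
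\end{proof}

\end{document}
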